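# Sharp Two-Sided Rényi Convergence of Denoising Diffusion Probabilistic Models beyond Sub-Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Mazuelas, Yu, Liao, Wang and Shen showed that a denoising diffusion probabilistic model (DDPM) reaches accuracy $\epsilon$ in $\alpha$-Rényi divergence in $\widetilde O(\alpha^3L^2d/\epsilon)$ steps, for sub-Gaussian targets on $\mathbb R^d$ with $L$-Lipschitz scores. For the same sampler and the same Lipschitz assumption, we prove that $\widetilde O(\sqrt{\alpha Ld/\epsilon}+\alpha L)$ steps suffice. With exact scores, the guarantee holds for both orderings of the divergence. The discretization error after $K$ steps is $\widetilde O(\alpha Ld/K^2)$, and a lower bound shows that this rate is optimal in all four parameters. The score error enters through a per-sample mean squared error, which refines the pathwise cumulant generating function used before. Neither term requires a tail assumption. As a consequence, a target-independent initialization gives Rényi convergence for all targets with Lipschitz scores and bounded $q$-th moment exactly when $q>d(1-1/\alpha)$.

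**Index Terms.** Rényi divergence, diffusion models, iteration complexity, lower bounds, heavy tails.

## I. Introduction

DDPMs [2], [3] generate data by discretizing the time reversal of a noising process. Most of their convergence theory is stated in total variation (TV) or Kullback–Leibler (KL) divergence, which say little about rare events. A Rényi bound of order $\alpha>1$ controls every event $A$, because Hölder's inequality gives

$$P(A)\le\big(e^{\mathcal R_\alpha(P\|Q)}Q(A)\big)^{1-1/\alpha}.\tag{1}$$

Let $\mu$ be the target and $\widehat\mu$ the generated law. A bound on $\mathcal R_\alpha(\mu\|\widehat\mu)$ prevents the sampler from missing rare data. A bound on $\mathcal R_\alpha(\widehat\mu\|\mu)$ prevents it from overproducing implausible outputs.

Liu et al. [1] bounded the first quantity by a sum of mixing, score estimation and discretization errors. They asked whether sub-Gaussianity can be dropped, and whether their cumulant generating function (CGF) of the score error can be refined. We improve all three terms and answer both questions.

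| Result | Divergence | Steps for accuracy $\epsilon$, up to logarithms |
|---|---|---|
| Jain and Zhang [8], no smoothness | KL | $d/\sqrt\epsilon$ |
| Jiao, Zhou and Li [9], high-probability $L$ | KL | $\min\{d,L\sqrt d\}/\sqrt\epsilon$ |
| Liu et al. [1], $\alpha\ge2$ | $\mathcal R_\alpha(\mu\Vert\widehat\mu)$ | $\alpha^3L^2d/\epsilon$ |
| This paper | $\mathcal R_\alpha$, both orderings | $\sqrt{\alpha Ld/\epsilon}+\alpha L$ |

The paper makes four contributions.

- **Upper bound.** Theorem 5 gives a non-asymptotic discretization error $\widetilde O(\alpha Ld/K^2)$, with no early stopping and no regularity of the learned score. With exact scores it also bounds $\mathcal R_\alpha(\widehat\mu\|\mu)$.
- **Score error.** The squared score error is averaged over the forward noise before it is exponentiated. The resulting term never exceeds that of [1]. It can be small for errors that have no moment beyond the second.
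- **Lower bound.** Theorem 7 constructs targets on which the exact-score sampler has error $\Omega(\alpha Ld/K^2)$.
- **Heavy tails.** Theorem 8 identifies $d(1-1/\alpha)$ as the exact moment threshold for Rényi convergence.

Section II discusses earlier work and Section III fixes the setting. Section IV states the results and outlines the argument. Sections V and VI discuss the assumptions and conclude. All proofs are in the appendices.

### Notations

We write $\xi^d$ for the standard Gaussian law and $\Xi$ for a vector with this law. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $A:B$ the Frobenius inner product, and $\partial_z$ the derivative in direction $z$. The push-forward of $P$ by $F$ is $F_\#P$. The letters $c,C$ and the symbol $\lesssim$ refer to positive universal constants, and $\widetilde O$ hides logarithms.

## II. Related Work

*a) TV distance and KL divergence.* Polynomial guarantees under $L^2$ score error were proved in [4], and the TV rate $\widetilde O(d/K)$ in [5]. The KL bounds of [6], [7] are linear in $d$ because they integrate the squared Hessian of the log-density over time, an idea that we also use. The KL rate $\widetilde O(d^2/K^2)$ is due to [8]. It was refined to $\widetilde O(d\min\{d,L^2\}/K^2)$ in [9], together with a Gaussian lower bound $\Omega(d/K^2)$. The Lipschitz condition of [9] is weaker than ours. Under the global condition, our bound replaces $L^2$ by $L$ even in KL.

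*b) Rényi divergence.* The closest work is [1]. For Langevin Monte Carlo, see [13], [14]. We borrow from [14] the idea of absorbing a change of measure into the dissipated Fisher information. Second-order KL bounds for Langevin discretizations under additional smoothness appear in [15]. Our argument starts from the variational formula for Rényi divergence [19], [20]. It splits a step into a deterministic map and a Gaussian convolution, as in [5], [26].

*c) Other samplers and lower bounds.* Modified algorithms achieve better dependence on the accuracy or the dimension in KL or weaker measures [10]–[12]. Our results concern the standard DDPM update. Random codebooks were used for query lower bounds in [16]. Gao and Jiao [17] use codebooks, and mixtures of a Gaussian with point masses, to produce large Hessians over short time intervals. Our hard instance is of this type, and we convert this behavior into a bias of the output law.

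*d) Heavy tails.* Fassina et al. [18] handle heavy-tailed targets by changing the initialization. We use the same remedy and determine the moment condition under which it succeeds in Rényi divergence.

## III. Problem Formulation

### A. Denoising Diffusion Probabilistic Models

Let $X_0\sim\mu$. The Ornstein–Uhlenbeck (OU) process at time $u$ has the law $\rho_u$ of

$$X_u=e^{-u}X_0+\sqrt{1-e^{-2u}}\,\Xi .$$

We measure time in the effective units of [1], which covers every time-rescaling considered there, and we index it in the forward direction.

Fix a grid $0=u_0<\dots<u_K=T$ with steps $\Delta_k=u_k-u_{k-1}$, and Borel estimates $S_k$ of $\nabla\log\rho_{u_k}$. The sampler draws $\widehat X_K$ from an initial law $\pi$. With independent standard Gaussians $\Xi_k$, it then iterates

$$\widehat X_{k-1}=e^{\Delta_k}\widehat X_k+2(e^{\Delta_k}-1)S_k(\widehat X_k)+\sqrt{e^{2\Delta_k}-1}\,\Xi_k,\qquad k=K,\dots,1.\tag{2}$$

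The law of $\widehat X_0$ is $\widehat\mu$. For $\pi=\xi^d$, this is the sampler of [1], whose frozen-score equation is integrated exactly by (2).

### B. Rényi Divergence

For $\alpha>1$, let $\mathcal R_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$ if $P\ll Q$, and $+\infty$ otherwise. We use the following form of the variational formula of [19] and [20, Theorem 30].

**Lemma 1.** If $\mathrm{KL}(\nu\|P)<\infty$, then

$$\mathrm{KL}(\nu\|Q)-\frac{\alpha}{\alpha-1}\mathrm{KL}(\nu\|P)\le\mathcal R_\alpha(P\|Q).\tag{3}$$

If $P$ and $Q$ have positive $C^1$ densities, the right side is the supremum of the left side over probability measures $\nu=\varphi^2P$ with $\varphi\in C_c^1(\mathbb R^d)$.

## IV. Main Results

### A. Rényi Divergence Error of DDPM

Our only assumption on the target is the Lipschitz assumption of [1].

**Assumption 2 (Lipschitz Score).** For some $L\ge1$ and every $u\in[0,T]$, the law $\rho_u$ has a positive $C^1$ density and $\nabla\log\rho_u$ is $L$-Lipschitz.

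Throughout, we put $\Lambda=1+T+\log L$.

**Definition 3 (Per-Sample Score Error).** For $x\in\mathbb R^d$, let

$$\varepsilon^2(x)=\sum_{k=1}^K\Delta_k\,\mathbb E\big[\,|S_k(X_{u_k})-\nabla\log\rho_{u_k}(X_{u_k})|^2\;\big|\;X_0=x\big].\tag{4}$$

The mean of $\varepsilon^2$ under $\mu$ is the usual $L^2$ score error. Conditioning a loss on the data point is familiar from pointwise likelihood bounds [2], [22].

**Definition 4 (Mesh).** The mesh of the grid is

$$h=\max_k\frac{\Delta_k}{\sqrt{1-e^{-2u_k}}}.\tag{5}$$

Every grid with $\Delta_{\max}:=\max_k\Delta_k\le1$ has $h^2\le2\Delta_{\max}$, since $u_k\ge\Delta_k$. The graded grid

$$u_k=\log\cosh(k\omega),\qquad \omega=\operatorname{arcosh}(e^T)/K,\tag{6}$$

has $h\le\omega\le\Lambda/K$. Indeed, $\Delta_k\le\omega\tanh(k\omega)$ and $1-e^{-2u_k}=\tanh^2(k\omega)$.

**Theorem 5 (Rényi Divergence Error).** There are universal constants $c,C>0$ such that the following hold under Assumption 2.

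(a) Let $1<\alpha<\beta$, and define $\lambda>0$ by $\frac1\lambda=\frac1{\alpha-1}-\frac1{\beta-1}$. If $\beta Lh\le c$, then for every initial law $\pi$,

$$\mathcal R_\alpha(\mu\|\widehat\mu)\le\underbrace{\mathcal R_\beta(\rho_T\|\pi)}_{\mathcal E^M}+\underbrace{\frac1\lambda\log\mathbb E_\mu\, e^{4\beta\lambda\,\varepsilon^2(X_0)}}_{\mathcal E^S}+\underbrace{C\beta Ld\,h^2\Lambda}_{\mathcal E^D}.\tag{7}$$

(b) Let $\alpha>1$ and $\alpha Lh\le c$. If the scores are exact and $\pi=\xi^d$, then

$$\mathcal R_\alpha(\widehat\mu\|\mu)\le2\,\mathcal R_{2\alpha}(\xi^d\|\rho_T)+C\alpha Ld\,h^2\Lambda.\tag{8}$$

**Remark 1 (Comparison with [1]).** Take $\beta=2\alpha-1$, so that $\lambda=2(\alpha-1)$. Let $\pi=\xi^d$ and $T\ge1$.

1. The mixing term of [1] is $e^{-2T/\beta}\mathcal R_\beta(\mu\|\xi^d)$, which is shown there to bound $\mathcal E^M$ from above. It is infinite already for $\mu=\mathcal N(0,2I)$ and $\alpha\ge3/2$. In contrast, $\mathcal E^M\to0$ as $T\to\infty$ for every sub-Gaussian target.
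2. Let $V=\sum_k\Delta_k|S_k-\nabla\log\rho_{u_k}|^2(X_{u_k})$ along the OU path. The score term of [1] is $\frac1{\alpha-1}\log\mathbb E\,e^{8(2\alpha-1)(4\alpha-1)V}$. Since $\varepsilon^2(X_0)=\mathbb E[V\mid X_0]$, Jensen's inequality shows that this is at least $\mathcal E^S$.
3. The discretization term of [1] is at least $\alpha L^2dT\Delta_{\max}$, and its proof takes $\alpha^2L^2dT\Delta_{\max}$ to be small. Our bound applies as soon as $\alpha^2L^2\Delta_{\max}$ is small. It gives $\mathcal E^D\lesssim\alpha Ld\Lambda\Delta_{\max}$ on every such grid. On the grid (6), it gives $\mathcal E^D\lesssim\alpha Ld\Lambda^3/K^2$ for all $K\ge C\alpha L\Lambda$.

**Corollary 6 (Iteration Complexity).** Let $\mu$ be sub-Gaussian with parameter $\sigma$, let $m=|\mathbb EX_0|$, and let $\epsilon\in(0,1]$. Choose $e^{2T}=8\alpha(m^2+\sigma^2d+d)/\epsilon$, $\pi=\xi^d$, and the grid (6) with

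$$K\ge C\Big(\sqrt{\alpha Ld\Lambda^3/\epsilon}+\alpha L\Lambda\Big).\tag{9}$$

Under Assumption 2, $\mathcal R_\alpha(\mu\|\widehat\mu)\le\epsilon+\mathcal E^S$, where $\mathcal E^S$ is taken with $\beta=2\alpha-1$. With exact scores, also $\mathcal R_\alpha(\widehat\mu\|\mu)\le\epsilon$.

The first term in (9) dominates whenever $\epsilon\le d/(\alpha L)$.

### B. A Matching Lower Bound

For any grid, put $\Upsilon=K^2h^2\Lambda$. With $\beta=2\alpha-1$, Theorem 5 gives $\mathcal E^D\lesssim\Upsilon\,\alpha Ld/K^2$. On the grid (6), the factor $\Upsilon$ is at most $\Lambda^3$.

**Theorem 7 (Lower Bound).** There are universal constants $c,C>0$ with the following property. Consider any grid with $T\ge2$, and suppose that $C\Upsilon\le L\le d$ and $K\ge C\Upsilon L$. Then there is a target satisfying Assumption 2 for which the sampler (2), with exact scores and $\pi=\xi^d$, obeys

$$\mathcal R_\alpha(\mu\|\widehat\mu)\ge c\,\frac{\alpha Ld}{K^2}\qquad\text{for all }1<\alpha\le K/L.\tag{10}$$

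The target is sub-Gaussian, with $\sigma^2\le L$ and $m^2\le d$.

The theorem allows logarithmic horizons $T$, for which mixing is negligible. In its parameter range, the rate $\alpha Ld/K^2$ is therefore optimal up to logarithmic factors.

### C. Technique Overview

By Lemma 1, it suffices to bound $\mathrm{KL}(\nu\|\widehat\mu)$ for every reweighting $\nu$ of the target. We prove that

$$\mathrm{KL}(\nu\|\widehat\mu)\le\text{initial error}+\Big((1+CLh)\sqrt\kappa+Ch\sqrt{Ld\Lambda}+\sqrt{\mathbb E_\nu\varepsilon^2}\Big)^2,\tag{11}$$

where $\kappa$ is the relative entropy dissipated when $\nu$ and $\mu$ are noised together. The coefficient of $\sqrt\kappa$ is close to one, so (3) can absorb it. The score error is evaluated along the noising of $\nu$, which explains Definition 3.

In suitable coordinates, one step of (2) applies a map $y\mapsto y+a\nabla\log p_t(y)$ and then adds Gaussian noise. We push the noised law of $\nu$ through this map while $a$ decreases to zero. The resulting curve solves a Fokker–Planck equation with an explicit drift. The main error in this drift is $a\nabla\psi$, where

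$$\psi=\Delta\log p_t+\tfrac12|\nabla\log p_t|^2$$

is Hyvärinen's score-matching integrand [21].

The central step, Proposition 12, bounds a weighted integral of $|\nabla\psi|^2$ along an arbitrary curve of measures. The bound is $Ld\Lambda$ plus $L^2$ times the action of the curve. The coefficient $L^2$ does not depend on the dimension, which is why the step restriction is only $\alpha Lh\le c$. Applying the same estimate to a reweighting of the sampler proves (8). Retaining the first-order cross term that (11) discards proves Theorem 7.

### D. Extension to Heavy-Tailed Targets

With $\pi=\xi^d$ and exact Lipschitz scores, the output of (2) is a Lipschitz function of a Gaussian vector. By (1), a finite value of $\mathcal R_\alpha(\mu\|\widehat\mu)$ then forces $\mu$ to be sub-Gaussian. Changing the initial law is enough to remove this obstruction.

**Theorem 8 (Moment Threshold).** Fix $\alpha>1$ and let $q_*=d(1-1/\alpha)$.

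(a) Let $q>q_*$, $M\ge1$ and $\epsilon\in(0,1/2]$. Choose $\beta>\alpha$ and $\delta\in(0,1]$ with $(d+\delta)(1-1/\beta)\le q$. Let $\pi=(1-\epsilon)\xi^d+\epsilon\pi_\delta$, where $\pi_\delta$ has density proportional to $(1+|x|)^{-d-\delta}$. Suppose that

$$T\ge\log\frac{18M\sqrt{\beta d}}{\delta\epsilon^{3/2}}+\frac1q\log\frac{\beta}{(\beta-1)\epsilon}.$$

Then $\mathcal E^M\le5\epsilon$ for every target with $\mathbb E|X_0|^q\le M^q$. Consequently, under Assumption 2, the grid (6) with $K\ge C(\sqrt{\beta Ld\Lambda^3/\epsilon}+\beta L\Lambda)$ gives $\mathcal R_\alpha(\mu\|\widehat\mu)\le6\epsilon+\mathcal E^S$.

(b) For every $\pi$ and $T$, there is a target such that the exact-score sampler has $\mathcal R_\alpha(\mu\|\widehat\mu)=\infty$ on every grid. This target satisfies Assumption 2 with $L=e^{2T}$, and its moment of order $q_*$ is bounded by a constant depending only on $d$.

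**Remark 2.** A product of logistic laws is log-concave but not sub-Gaussian. It satisfies Assumption 2 with $L=O(1)$ for all $T$. Part (a), with $q=d+1$, $\delta=1$ and $\beta=2\alpha$, shows that $\widetilde O(\sqrt{\alpha d/\epsilon}+\alpha)$ exact-score steps suffice for it.

## V. Discussion

*a) Target distribution.* Tails affect (7) only through $\mathcal E^M$. For (8), a finite second moment already makes the mixing term small, as Appendix C shows.

*b) Score estimation error.* The CGF of [1] requires all moments of the score error, whereas ours does not. Suppose that each error equals $\delta$ times a fixed field in $L^2(\mathbb R^d)$ that belongs to no $L^p_{\rm loc}$ with $p>2$. Then the CGF of [1] is infinite, but $\sup_x\varepsilon^2(x)\to0$ as $\delta\to0$.

The remaining exponential moment, over the data, cannot be replaced by finitely many moments. Take $\mu=\xi^d$ with exact scores, and alter $S_1$ on $\{|x|>R\}$ so that the last step has mean zero there. Every moment of $\varepsilon(X_0)$ tends to zero as $R\to\infty$. However, $\widehat\mu$ is a compactly supported law convolved with $\mathcal N(0,(e^{2\Delta_1}-1)I)$. Thus $\mathcal R_\alpha(\mu\|\widehat\mu)=\infty$ whenever $e^{2\Delta_1}-1<1-1/\alpha$.

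*c) Limitations.* We retain the global Lipschitz assumption of [1], and we prove (8) for exact scores. The lower bound does not address the additive term $\alpha L\Lambda$ in (9). We do not treat the critically damped sampler of [1].

## VI. Conclusion

Under Lipschitz scores, the Rényi discretization error of DDPM is $\widetilde O(\alpha Ld/K^2)$ in both orderings, and this rate is sharp for $\mathcal R_\alpha(\mu\|\widehat\mu)$. For that ordering, the score error needs only mean-square control over the noise. With a suitable initialization, any moment of order above $d(1-1/\alpha)$ can replace sub-Gaussianity.

## Appendix A. Proof of Lemma 1

Assume that $\mathcal R_\alpha(P\|Q)<\infty$ in (3), and let $U=dP/dQ$. The left side of (3) equals $\mathbb E_\nu\log U-\frac1{\alpha-1}\mathrm{KL}(\nu\|P)$. So (3) is the Donsker–Varadhan inequality

$$\mathbb E_\nu f\le\mathrm{KL}(\nu\|P)+\log\mathbb E_Pe^f$$

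with $f=(\alpha-1)\log U$.

For the second claim, take smooth compactly supported cutoffs $0\le\chi_j\uparrow1$. Let $\nu_j=\chi_j^2U^{\alpha-1}P/Z_j$, where $Z_j$ normalizes. The left side of (3) equals $(\log Z_j-\mathbb E_{\nu_j}\log\chi_j^2)/(\alpha-1)$. This is at least $(\log Z_j)/(\alpha-1)$, which increases to $\mathcal R_\alpha(P\|Q)$, whether finite or not. ∎

## Appendix B. Proof of Theorem 5

Throughout this appendix, $Lh\le1/8$.

### A. Heat-Flow Coordinates

Put $t=e^{2u}-1$ and $w=1+t$. Let $t_k$ correspond to $u_k$, and set $\tau=t_K$ and $\eta_k=t_k-t_{k-1}$. The vector $e^uX_u$ has density $p_t=\mu*\mathcal N(0,tI)$. Write

$$s=\nabla\log p_t,\qquad H=\nabla^2\log p_t,\qquad\psi=\operatorname{tr}H+\tfrac12|s|^2 .$$

Let $\widehat Y_k=e^{u_k}\widehat X_k$ and $\widehat s_k(y)=e^{-u_k}S_k(e^{-u_k}y)$. Then (2) becomes

$$\widehat Y_{k-1}=\widehat Y_k+(1+\gamma_k)\eta_k\widehat s_k(\widehat Y_k)+\sqrt{\eta_k}\,\Xi_k,\qquad\gamma_k=\tanh(\Delta_k/2)\le h/2.\tag{12}$$

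Denote the law of $\widehat Y_K$ by $\bar\pi$. Divergences between $p_\tau$ and $\bar\pi$ equal those between $\rho_T$ and $\pi$.

The formula $H=t^{-2}\operatorname{Cov}(X_0\mid X_0+\sqrt t\,\Xi=y)-t^{-1}I$ and Assumption 2 give

$$H\succeq-I/t,\qquad\|H\|_{\rm op}\le L/w.\tag{13}$$

For $t\in(t_{k-1},t_k]$, define

$$\gamma=\gamma_k,\qquad a=(1+\gamma)(t-t_{k-1}),\qquad F_t(y)=y+as_t(y),\qquad J=\nabla F_t=I+aH.$$

The ratios $(t-t_{k-1})/w$ and $(t-t_{k-1})/t$ are nondecreasing in $t$. At $t_k$, they are at most $2\Delta_k$ and $2\Delta_k/(1-e^{-2u_k})$, respectively. Therefore

$$a\le4hw,\qquad a^2\le16h^2tw,\qquad\tfrac12I\preceq J\preceq\tfrac32I.\tag{14}$$

In particular, $F_t$ is a bi-Lipschitz diffeomorphism.

We need two regularity facts. First, all derivatives of $\log p_t$ grow at most polynomially in $y$, locally uniformly in $t>0$. They are polynomials in the conditional moments of $X_0-y$. These moments grow polynomially because the conditional mean of $e^{|X_0-y|^2/2t}$ equals $(\int e^{-|x-y|^2/2t}d\mu(x))^{-1}=e^{O(1+|y|^2)}$.

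Second, $s_t$ has linear growth uniformly on $(0,\tau]$. Indeed, $\inf_{t\le\tau}p_t(0)>0$ and $1\ge p_t(0)\int e^{s_t(0)\cdot y-L|y|^2/2}dy$, so $s_t(0)$ is bounded. It follows that $F_t$ tends locally uniformly to the identity as $t\downarrow t_{k-1}$, including when $k=1$.

Let $\Box=\partial_t-\frac12\Delta-s\cdot\nabla$. Differentiating $\partial_t\log p_t=\frac12(\operatorname{tr}H+|s|^2)$ gives

$$\begin{gathered}\partial_ts=\tfrac12(\nabla\psi+Hs),\qquad\Box s=0,\qquad\Box H=H^2,\\ \Box\psi=\tfrac12|H|^2,\qquad\Box|H|^2=2\operatorname{tr}H^3-|\nabla H|^2.\end{gathered}\tag{15}$$

### B. Technical Lemmas

The first lemma is a gradient estimate of reverse-Poincaré type; compare [27].

**Lemma 9 (Third Derivatives).** For $t\in(0,\tau]$ and $y,z\in\mathbb R^d$,

$$|\partial_zH_t(y)|^2\lesssim\frac{L^2}{w^2}\cdot\frac{Lt+w}{tw}\,|z|^2.\tag{16}$$

*Proof.* Let $\theta_0=\min\{t/2,w/L\}$. On $[0,\theta_0]$, solve

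$$dY_\theta=s_{t-\theta}(Y_\theta)\,d\theta+dW_\theta,\quad Y_0=y,\qquad\dot\Psi=H\Psi,\quad\Psi_0=I,$$

where $W$ is a Brownian motion and $H$ is evaluated at $(t-\theta,Y_\theta)$. On this interval $\|H\|_{\rm op}\le2L/w$, so $\|\Psi\|_{\rm op}\le e^2$.

By Itô's formula, a function $f$ evaluated along this path has drift $-\Box f$. Hence (15) gives $d(H\Psi z)=\sum_i(\partial_iH)\Psi z\,dW^i$. Since $G=\nabla^3\log p$ is a symmetric tensor, Itô's isometry yields

$$\int_0^{\theta_0}\mathbb E|\partial_{\Psi z}H|^2d\theta\le4e^4L^2|z|^2/w^2 .$$

Differentiating $\Box H=H^2$ gives

$$\Box G_{ijk}=\sum_l(G_{ljk}H_{li}+G_{ilk}H_{lj}+G_{ijl}H_{lk}).$$

Thus the matrix $\Psi^\top(\partial_{\Psi z}H)\Psi$ has zero drift. By polynomial growth, it is a martingale. Jensen's inequality gives $|\partial_zH_t(y)|^2\le e^8\,\mathbb E|\partial_{\Psi z}H|^2$ for each $\theta\le\theta_0$. Average over $\theta$ and use $1/\theta_0\le2(Lt+w)/(tw)$. ∎

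**Definition 10 (Admissible Curve).** Let $(\nu_t)_{t\in(0,\tau]}$ be a weakly continuous curve of probability densities. Suppose that it is smooth and positive inside each step, and that each of its moments is bounded uniformly in $t$. Write

$$\mathbb E_t=\mathbb E_{\nu_t},\qquad g=\nabla\log(\nu_t/p_t),\qquad\langle f_1,f_2\rangle=\int_0^\tau\mathbb E_t[f_1\cdot f_2]\,dt,\qquad\|f\|^2=\langle f,f\rangle.$$

The curve is *admissible* if, inside each step,

$$\partial_t\nu_t=\tfrac12\operatorname{div}\big((s+v)\nu_t\big)\tag{17}$$

for a field $v$ such that the action $\mathcal A=\|g\|^2+\|v\|^2$ is finite.

The heat flow corresponds to $v=g$. Suppose that $f$ and $V$ are smooth, with derivatives of polynomial growth locally uniformly in $t>0$. Integration by parts with cutoffs gives, for almost every $t$,

$$\mathbb E_t\operatorname{div}V=-\mathbb E_t[(s+g)\cdot V],\qquad\frac d{dt}\mathbb E_tf=\mathbb E_t\big[\Box f-\tfrac12(g+v)\cdot\nabla f\big].\tag{18}$$

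Moreover, $t\mapsto\mathbb E_tf$ is locally absolutely continuous on $(0,\tau]$.

We also use the chain rule for entropy [25, Chapter 10]. Along a solution of the continuity equation with finite second moments, square-integrable velocity and integrable Fisher information, $\int\nu_t\log\nu_t$ is absolutely continuous. Its derivative is the mean inner product of the score and the velocity, which here is $-\frac12\mathbb E_t[(s+g)\cdot(s+v)]$. Applying (18) to $\log p_t$, for which $\Box\log p_t=-\frac12|s|^2$, and subtracting gives

$$\frac d{dt}\mathrm{KL}(\nu_t\|p_t)=-\tfrac12\mathbb E_t[g\cdot v].\tag{19}$$

**Lemma 11 (Drift of the Push-Forward).** Let $\nu_t$ be smooth and positive inside step $k$. Put $\theta=t_k-t$ and $\varrho_\theta=(F_t)_\#\nu_t$. Then (17) is equivalent to

$$\partial_\theta\varrho=\tfrac12\Delta\varrho-\operatorname{div}(b\varrho),\tag{20}$$

where $\bar b:=b\circ F_t$ is given by

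$$\bar b=\tfrac12(Jv+J^{-1}g)+r,\qquad r=-a\nabla\psi-\gamma s+r_2,\qquad r_2=\tfrac{a^2}2J^{-1}(H\nabla\psi+\zeta),\tag{21}$$

and $\zeta_i=(HJ^{-1}):\partial_iH$.

*Proof.* Equation (17) says that $\nu$ moves with velocity $\frac12(s+v)$ in the time $\theta$. Equivalently, by (15), the velocity of $\varrho$ at the point $F_t(y)$ is

$$-\partial_tF_t+\tfrac12J(s+v)=-(\tfrac12+\gamma)s-\tfrac a2\nabla\psi+\tfrac12Jv .$$

Since $J^{-1}=I-aHJ^{-1}$ and $\nabla\operatorname{tr}H=\nabla\psi-Hs$, we have $\nabla\log\det J=a(\nabla\psi-Hs)-a^2\zeta$. The change-of-variables formula therefore gives

$$(\nabla\log\varrho)\circ F_t=J^{-1}(s+g-\nabla\log\det J)=s+J^{-1}(g-a\nabla\psi+a^2\zeta).\tag{22}$$

The drift in (20) is the velocity plus half the score of $\varrho$. Combining the two displays in this way gives (21). ∎

### C. The Energy Estimate

**Proposition 12.** For an admissible curve, put $\mathcal M=Ld\Lambda+L^2\mathcal A$. Then

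$$\|a\nabla\psi\|^2\lesssim h^2\mathcal M,\qquad\|r_2\|^2\lesssim h^4L^2\mathcal M,\qquad\|\gamma s\|^2\lesssim h^2(d\Lambda+\mathcal A).\tag{23}$$

In particular, $\|r\|^2\lesssim h^2\mathcal M$.

*Proof.* By (13) and (18),

$$-d\min\{L,1/t\}\le\mathbb E_t\operatorname{tr}H\le\mathbb E_t\psi=\tfrac12\mathbb E_t|g|^2-\tfrac12\mathbb E_t|s+g|^2\le\tfrac12\mathbb E_t|g|^2.\tag{24}$$

Thus $\mathbb E_t|s|^2=2\mathbb E_t[\psi-\operatorname{tr}H]\le\mathbb E_t|g|^2+2d\min\{L,1/t\}$. Since $\int_0^\tau\min\{L,1/t\}\,dt\le2\Lambda$, the third bound in (23) follows.

Now define

$$A=\int_0^\tau tw\,\mathbb E_t|\nabla\psi|^2dt,\qquad B=\int_0^\tau(Lt+w)\,\mathbb E_t|H|^2dt,\qquad B_0=\int_0^\tau t\,\mathbb E_t|H|^2dt .$$

By (14), $\|a\nabla\psi\|^2\le16h^2A$. By (14) and (16), $\|r_2\|^2\lesssim h^4L^2(A+B)$. It therefore suffices to prove $A+B\lesssim\mathcal M$.

*Step 1: bounding $A$ by $B$.* We use a Bochner-type identity. Note that

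$$\nabla\psi=\operatorname{div}H+Hs,\qquad\nabla^2\psi=\Delta H+\partial_sH+H^2 .$$

Two integrations by parts give

$$\begin{aligned}\mathbb E_t|\nabla\psi|^2&=-\mathbb E_t\big[\nabla^2\psi:H+g\cdot H\nabla\psi\big]\\&=\mathbb E_t\big[|\nabla H|^2+\partial_gH:H-\operatorname{tr}H^3-g\cdot H\nabla\psi\big].\end{aligned}$$

By (15) and (18),

$$\frac d{dt}\mathbb E_t|H|^2=\mathbb E_t\big[2\operatorname{tr}H^3-|\nabla H|^2-\partial_{g+v}H:H\big].$$

The terms $|\nabla H|^2$ cancel in the sum of these identities:

$$\mathbb E_t|\nabla\psi|^2+\frac d{dt}\mathbb E_t|H|^2=\mathbb E_t\big[\operatorname{tr}H^3-\partial_vH:H-g\cdot H\nabla\psi\big].$$

By (13), (16) and Young's inequality, the right side is at most

$$\tfrac12\mathbb E_t|\nabla\psi|^2+C\,\frac{Lt+w}{tw}\,\mathbb E_t|H|^2+C\,\frac{L^2}{w^2}\,\mathbb E_t\big[|g|^2+|v|^2\big].$$

Multiply by $tw$ and integrate by parts in time. We have $(tw)'\le Lt+w$. The boundary term vanishes at $0$ and is nonnegative at $\tau$. Hence

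$$A\lesssim B+L^2\mathcal A.\tag{25}$$

In particular, $A$ is finite, because $H$ is bounded.

*Step 2: bounding $B_0$ by $A$.* By (15) and (18),

$$\mathbb E_t|H|^2=2\frac d{dt}\mathbb E_t\psi+\mathbb E_t[(g+v)\cdot\nabla\psi].\tag{26}$$

Let $\chi(t)=\min\{t,L(\tau-t)\}$, which equals $t$ up to $\tau_1=L\tau/(L+1)$. Multiply (26) by $\chi$ and integrate by parts. Using $\chi^2\le tw$ and then (24), we get

$$\begin{aligned}\int_0^{\tau_1}t\,\mathbb E_t|H|^2dt&\le-2\int_0^{\tau_1}\mathbb E_t\psi\,dt+2L\int_{\tau_1}^\tau\mathbb E_t\psi\,dt+\sqrt{2\mathcal AA}\\&\le4d\Lambda+L\mathcal A+\sqrt{2\mathcal AA}.\end{aligned}$$

Each eigenvalue $x$ of $tH$ lies in $[-1,L]$, so $x^2\le(L-1)x+L$. With (24), this gives $t\,\mathbb E_t|H|^2\le Ld/t+\frac L2\mathbb E_t|g|^2$. The integral of this bound over $[\tau_1,\tau]$ is at most $d+L\mathcal A/2$. Therefore

$$B_0\lesssim d\Lambda+L\mathcal A+\sqrt{\mathcal AA}.$$

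*Step 3: closing the estimate.* We have $Lt+w\le3Lt+\mathbf 1_{\{t\le1/L\}}$ and $|H|^2\le L^2d$. So

$$B\le3LB_0+Ld\lesssim\mathcal M+\sqrt{L^2\mathcal A\cdot A}.$$

Substituting this into (25) and applying Young's inequality gives $A\lesssim\mathcal M$. Then $B\lesssim\mathcal M$ as well. ∎

### D. Proof of Part (a)

The next lemma combines two known results.

**Lemma 13.** Let $(\varrho_\theta)_{\theta\in[0,\eta]}$ be a weakly continuous curve of probability measures that solves (20) in the sense of distributions. Suppose that $\mathcal B^2=\iint|b|^2d\varrho_\theta\,d\theta<\infty$. For a Borel field $f$, let $\mathsf P$ be the kernel $z\mapsto\mathcal N(z+\eta f(z),\eta I)$. Then, for every law $Q$,

$$\mathrm{KL}(\varrho_\eta\|Q\mathsf P)\le\mathrm{KL}(\varrho_0\|Q)+\tfrac12\Big(\mathcal B+\sqrt{\eta\,\mathbb E_{\varrho_0}|f|^2}\Big)^2 .$$

*Proof.* By the superposition principle [23, Theorem 2.5], a weakly continuous probability solution of (20) with integrable drift is the marginal flow of a weak solution of $dZ=b_\theta(Z)\,d\theta+dW$. Given $Z_0$, the process $Z_\theta-Z_0-\theta f(Z_0)$ is a Brownian motion with adapted drift $D_\theta=b_\theta(Z_\theta)-f(Z_0)$. The law of such a process has relative entropy at most $\frac12\mathbb E\int|D_\theta|^2d\theta$ with respect to Wiener measure [24, Proposition 1]. The claim follows from the KL chain rule, data processing and Minkowski's inequality. ∎

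Let $\nu$ have moments of all orders, with $\mathrm{KL}(\nu\|\mu)<\infty$, and put $\nu_t=\nu*\mathcal N(0,tI)$. This curve solves (17) with $v=g$. Apply (19) on compact subintervals of $(0,\tau]$ and use data processing to obtain

$$\kappa:=\tfrac12\|g\|^2\le\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\nu_\tau\|p_\tau).\tag{27}$$

So the curve is admissible, with $\mathcal A=4\kappa$.

In step $k$, the curve $\varrho$ of Lemma 11 runs from $(F_{t_k})_\#\nu_{t_k}$ to $\nu_{t_{k-1}}$. The update (12) applies $F_{t_k}$ and then the kernel of Lemma 13, with $f\circ F_{t_k}=(1+\gamma_k)(\widehat s_k-s_{t_k})$. Since

$$(1+\gamma_k)^2\eta_ke^{-2u_k}=4\tanh(\Delta_k/2)\le2\Delta_k,$$

the terms $\eta_k\mathbb E_{\varrho_0}|f|^2$ sum to at most $2\mathbb E_\nu\varepsilon^2$. Apply Lemma 13 in every step and use Minkowski's inequality for the sum over $k$. This gives

$$\mathrm{KL}(\nu\|\widehat\mu)\le\mathrm{KL}(\nu_\tau\|\bar\pi)+\tfrac12\Big(\|\bar b\|+\sqrt{2\mathbb E_\nu\varepsilon^2}\Big)^2,\qquad\bar b=g+\tfrac{a^2}2H^2J^{-1}g+r.\tag{28}$$

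By (14), the middle term of $\bar b$ has norm at most $16h^2L^2\|g\|$. Proposition 12 then gives $\|\bar b\|\le(1+CLh)\sqrt{2\kappa}+Ch\sqrt{Ld\Lambda}$, which proves (11).

Next use the inequality

$$(x+y)^2\le\frac{2\beta-1}{2\beta-2}\,x^2+(2\beta-1)y^2.\tag{29}$$

If $\beta Lh\le c$ with $c$ small, then $(1+CLh)^2\le\frac{2\beta}{2\beta-1}$. Hence

$$\mathrm{KL}(\nu\|\widehat\mu)\le\mathrm{KL}(\nu_\tau\|\bar\pi)+\frac\beta{\beta-1}\kappa+4\beta\,\mathbb E_\nu\varepsilon^2+C\beta Ldh^2\Lambda .$$

Since $\frac\alpha{\alpha-1}=\frac\beta{\beta-1}+\frac1\lambda$, inequality (27) yields

$$\begin{aligned}\mathrm{KL}(\nu\|\widehat\mu)-\frac\alpha{\alpha-1}\mathrm{KL}(\nu\|\mu)\le{}&\Big[\mathrm{KL}(\nu_\tau\|\bar\pi)-\frac\beta{\beta-1}\mathrm{KL}(\nu_\tau\|p_\tau)\Big]\\&+\Big[4\beta\,\mathbb E_\nu\varepsilon^2-\frac1\lambda\mathrm{KL}(\nu\|\mu)\Big]+C\beta Ldh^2\Lambda .\end{aligned}$$

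The first bracket is at most $\mathcal E^M$ by (3). The second is at most $\mathcal E^S$ by the Donsker–Varadhan inequality. Both $\mu$ and $\widehat\mu$ have positive $C^1$ densities, so taking the supremum in Lemma 1 proves (7). ∎

### E. Proof of Part (b)

Let $\nu=\varphi^2\widehat\mu$ be a probability measure with $\varphi\in C_c^1$. With exact scores, interpolate step $k$ of (12) by $Z_\theta=F_{t_k}(\widehat Y_k)+W_\theta$ for $\theta\in[0,\eta_k]$. Let $q_\theta$ be the density of $Z_\theta$, and let $f_\theta(z)=\mathbb E[\varphi^2(\widehat Y_0)\mid Z_\theta=z]$.

The functions $q$ and $f$ solve the forward and backward heat equations. Thus $\varrho=qf$ solves (20) with $b=\nabla\log f$. Define $\nu_t=(F_t^{-1})_\#\varrho_{t_k-t}$, and define $v$ through (21). This curve is weakly continuous across grid points and tends to $\nu$ as $t\downarrow0$. By Lemma 11, it solves (17).

We check that it is admissible. Heat averaging and composition with Lipschitz maps preserve the property that $\sqrt f$ is bounded and Lipschitz. Each $\widehat Y_k$ has moments of all orders. It also has finite Fisher information, being Gaussian or a Gaussian convolution. By (14) and (16), both properties pass to $F_{t_k}(\widehat Y_k)$, and then to $q_\theta$ uniformly in $\theta$.

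It follows that $\varrho_\theta$ has uniformly bounded moments and Fisher information, and that $\|\bar b\|<\infty$. The fields $s$, $a\nabla\psi$ and $a^2\zeta$ have linear growth uniformly in $t$, by (14) and (16). So (22) and (21) give $\mathcal A<\infty$.

Integrating $\frac d{d\theta}\int qf\log f=\frac12\int q|\nabla f|^2/f$ over all steps gives

$$\mathrm{KL}(\nu\|\widehat\mu)=\mathrm{KL}(\nu_\tau\|\bar\pi)+\tfrac12\|\bar b\|^2.\tag{30}$$

Put $D_\tau=\mathrm{KL}(\nu_\tau\|p_\tau)$, which is finite because $\nu_\tau$ is bounded by a multiple of a Gaussian density. By (19) and lower semicontinuity of KL,

$$0\le\mathrm{KL}(\nu\|\mu)\le D_\tau+\tfrac12\langle g,v\rangle .$$

Since $J$ is symmetric, (21) gives

$$\|\bar b-r\|^2=\tfrac14\|Jv\|^2+\tfrac14\|J^{-1}g\|^2+\tfrac12\langle g,v\rangle .$$

This quantity is at least $\langle g,v\rangle$, and it is also at least $\mathcal A/16-D_\tau$. Substitute the second of these bounds into Proposition 12 and absorb $\|r\|^2$, using that $Lh$ is small. We obtain

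$$\|r\|^2\lesssim h^2Ld\Lambda+h^2L^2\big(\|\bar b\|^2+D_\tau\big).$$

The first bound gives $\mathrm{KL}(\nu\|\mu)\le D_\tau+\frac12(\|\bar b\|+\|r\|)^2$. Apply (29) with $\alpha$ in place of $\beta$, and use $\alpha Lh\le c$:

$$\mathrm{KL}(\nu\|\mu)\le\Big(1+\frac1{4\alpha}\Big)D_\tau+\frac\alpha{\alpha-1}\cdot\frac{\|\bar b\|^2}2+C\alpha Ldh^2\Lambda .$$

By (3), $D_\tau\le\mathcal R_{2\alpha}(\bar\pi\|p_\tau)+\frac{2\alpha}{2\alpha-1}\mathrm{KL}(\nu_\tau\|\bar\pi)$. Moreover, $(1+\frac1{4\alpha})\frac{2\alpha}{2\alpha-1}\le\frac\alpha{\alpha-1}$. With (30), this yields

$$\mathrm{KL}(\nu\|\mu)-\frac\alpha{\alpha-1}\mathrm{KL}(\nu\|\widehat\mu)\le2\mathcal R_{2\alpha}(\bar\pi\|p_\tau)+C\alpha Ldh^2\Lambda .$$

Lemma 1 now proves (8). ∎

## Appendix C. Proof of Corollary 6

For $v_\beta=\beta v_2-(\beta-1)v_1>0$, the Rényi divergence between Gaussians is

$$\mathcal R_\beta\big(\mathcal N(m_1,v_1I)\|\mathcal N(m_2,v_2I)\big)=\frac{\beta|m_1-m_2|^2}{2v_\beta}+\frac d2\log\frac{v_2}{v_1}+\frac d{2(\beta-1)}\log\frac{v_2}{v_\beta}.$$

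Let $N_x=\mathcal N(e^{-T}x,(1-e^{-2T})I)$, so that $\rho_T=\mathbb EN_{X_0}$. Then

$$\mathcal R_\beta(N_x\|\xi^d)\le e^{-2T}\big(d+\tfrac\beta2|x|^2\big),\qquad\mathcal R_\beta(\xi^d\|N_x)\le e^{-2T}\big(d+\beta|x|^2\big),\tag{31}$$

provided that $e^{-2T}\le\frac12$ and $\beta e^{-2T}\le\frac12$, respectively. With $\varsigma=1-1/\beta$, Minkowski's inequality in $L^\beta(\pi)$ gives

$$e^{\varsigma\mathcal R_\beta(\rho_T\|\pi)}\le\mathbb E\,e^{\varsigma\mathcal R_\beta(N_{X_0}\|\pi)}.\tag{32}$$

For a sub-Gaussian target and $0\le8\ell\sigma^2\le1$, the identity $e^{2\ell|x|^2}=\mathbb Ee^{2\sqrt\ell\,x\cdot\Xi}$ gives

$$\mathbb Ee^{\ell|X_0|^2}\le e^{2\ell m^2}(1-4\ell\sigma^2)^{-d/2}\le e^{2\ell m^2+4\ell\sigma^2d}.$$

Take $\beta=2\alpha-1$ and $\ell=(\beta-1)e^{-2T}/2$. Then (31) and (32) give

$$\mathcal E^M\le e^{-2T}(d+\beta m^2+2\beta\sigma^2d)\le\epsilon/2 .$$

Rényi divergence is convex in its second argument [20, Theorem 12]. Hence (31) also gives

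$$\mathcal R_{2\alpha}(\xi^d\|\rho_T)\le e^{-2T}(d+2\alpha\mathbb E|X_0|^2)\le\epsilon/4 .$$

Finally, $h\le\Lambda/K$. So (9) ensures the step conditions of Theorem 5 and makes both discretization terms at most $\epsilon/2$. ∎

## Appendix D. Proof of Theorem 7

### A. The Hard Block

**Lemma 14.** There is a universal $c_0>0$ such that, for every sufficiently large $n$, some law on $\mathbb R^n$ has OU marginals $\rho_u^*$ with the following properties.

1. Each $\rho_u^*$ is a finite mixture of Gaussians with means of norm at most $\sqrt n$ and covariances at most $I$. Moreover, $\rho_u^*\ge\frac12\xi^n$.
2. Each score $\nabla\log\rho_u^*$ is $6n$-Lipschitz.
3. The function $\mathcal Q(u)=\mathbb E_{\xi^n}|\nabla^2\log(\rho_u^*/\xi^n)|^2$ satisfies $\int_1^2\mathcal Q(u)\,du\ge c_0n$.

*Proof.* Draw $N=\lceil e^{n/100}\rceil$ independent points $z_j\sim\xi^n$. With $\phi=e^{-u}/2$, set

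$$\rho_u^*=\frac12\xi^n+\frac1{2N}\sum_{j=1}^N\mathcal N\big(\phi z_j,(1-\phi^2)I\big).$$

The event $\Omega=\{\max_j|z_j|^2\le4n\}$ fails with probability at most $Ne^{-0.8n}$. Property 1 holds on $\Omega$.

Write $\rho_u^*/\xi^n=\frac12\sum_{j=0}^NW_j$, where $W_0=1$ and, for $j\ge1$,

$$\begin{aligned}NW_j(x)&=(1-\phi^2)^{-n/2}\exp\Big(\frac{|x|^2}2-\frac{|x-\phi z_j|^2}{2(1-\phi^2)}\Big)\\&=(1-\phi^2)^{-n/2}\exp\Big(\frac{|z_j|^2}2-\frac{|z_j-\phi x|^2}{2(1-\phi^2)}\Big).\end{aligned}\tag{33}$$

Let $P_j=W_j/\sum_iW_i$ and $D_j=\nabla\log W_j$. Thus $D_0=0$ and $D_j=\phi(z_j-\phi x)/(1-\phi^2)$ for $j\ge1$. Differentiation gives

$$\nabla^2\log(\rho_u^*/\xi^n)=\operatorname{Cov}_P(D)-(1-P_0)\frac{\phi^2}{1-\phi^2}I.\tag{34}$$

The last term has operator norm at most $1/3$.

We have $P_j\le W_j$ and $|D_j|\le|z_j-\phi x|$. On $\Omega$, Jensen's inequality and the second form of (33) give

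$$\exp\Big(\tfrac12\sum_jP_j|D_j|^2\Big)\le\sum_jP_je^{|D_j|^2/2}\le1+(4/3)^{n/2}e^{2n}\le e^{3n}.$$

So $0\preceq\operatorname{Cov}_P(D)\preceq6nI$, and property 2 follows from (34).

For property 3, evaluate (34) at $x=\phi z_1+\sqrt{1-\phi^2}\,\Xi$, with $\Xi$ independent of the $z_j$. For large $n$, with probability at least $1/2$, each of $|z_1|^2-n$, $|\Xi|^2-n$ and $z_1\cdot\Xi$ is at most $n/100$ in absolute value. Fix such a pair $(z_1,\Xi)$. Then

$$\log W_1=-\log N-\frac n2\log(1-\phi^2)+\frac{\phi^2}2\big(|z_1|^2-|\Xi|^2\big)+\phi\sqrt{1-\phi^2}\,z_1\cdot\Xi .$$

For $u\in[1,2]$, the last two terms together are at most $0.0022n$ in absolute value. The number $-\frac12\log(1-\phi^2)$ exceeds $0.017$ at $u=1$ and is below $0.003$ at $u=2$. Thus, for large $n$, we have $W_1>2$ at $u=1$ and $W_1<1$ at $u=2$.

The function $u\mapsto\log W_1$ is $Cn$-Lipschitz on $[1,2]$. Hence $W_1\in[1,2]$ on a set of times of measure at least $c/n$. Throughout $[1,2]$, we also have $|z_1-\phi x|\ge\sqrt n/2$, so $|D_1|^2\ge cn$.

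Fix one of these times. By the second form of (33), the mean of $\sum_{j\ge2}W_j$ over $z_2,\dots,z_N$ is at most one. With conditional probability at least $1/4$, this sum is at most $2$ and $\Omega$ holds. In that case $P_0,P_1\ge1/5$. Since $\operatorname{Cov}_P(D)\succeq P_0P_1D_1D_1^\top$, the matrix (34) then has norm at least $cn$.

Let $\mathcal H$ be the squared norm of (34) multiplied by $\mathbf 1\{\sum_{j\ge1}W_j\le4\}$. Then $\mathcal Q(u)\ge\frac14\sum_{j\ge1}\mathbb E_{\xi^n}[W_j\mathcal H]$. The points $z_j$ are exchangeable, and $NW_1\xi^n=\mathcal N(\phi z_1,(1-\phi^2)I)$. Therefore

$$\mathbb E\Big[\mathbf 1_\Omega\int_1^2\mathcal Q\,du\Big]\ge\frac14\,\mathbb E\int_1^2\mathbf 1_\Omega\,\mathcal H\big(\phi z_1+\sqrt{1-\phi^2}\,\Xi\big)\,du\ge\frac cn\cdot n^2 .$$

So some realization in $\Omega$ has property 3. ∎

### B. Bias on One Block

Let $n=\lfloor L/6\rfloor$. Since $\Upsilon\ge Kh\ge T\ge2$, the hypotheses of the theorem make $n$ large and ensure $Lh\le1/8$.

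For $\ell\in[0,1]$, consider the target $\mu_\ell=\rho_\ell^*$ on $\mathbb R^n$. Its OU marginals are $\rho^*_{u+\ell}$, so it satisfies Assumption 2. Let $\widehat\mu_\ell$ be the output of the exact-score sampler.

Apply (28) with $\nu=\xi^n$. Then $\nu_\tau=\bar\pi$, and $\kappa\le\mathrm{KL}(\xi^n\|\mu_\ell)\le\log2$. Expand the square $\frac12\|\bar b\|^2$, keep the cross term $\langle g,a\nabla\psi\rangle$, and bound the other error terms by (23). This gives

$$\begin{aligned}\mathbb E_{\xi^n}\log\frac{\widehat\mu_\ell}{\mu_\ell}&=\mathrm{KL}(\xi^n\|\mu_\ell)-\mathrm{KL}(\xi^n\|\widehat\mu_\ell)\\&\ge\langle g,a\nabla\psi\rangle-C\big(h\sqrt{n\Lambda}+h^2L^2\Lambda\big).\end{aligned}\tag{35}$$

Let $\mathcal I(u)=\mathbb E_{\xi^n}|\nabla\log(\rho_u^*/\xi^n)|^2$. Since $dt=2w\,du$, inequality (27) gives $\int_0^\infty\mathcal I\,du\le\log2$.

In the next two displays, $\mathcal I$ and $\mathcal Q$ are evaluated at $u+\ell$. Here $\nu_t=\mathcal N(0,wI)$, so $H=-I/w-\nabla g$. By (24) and Gaussian integration by parts,

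$$\mathbb E_t\psi=\frac{\mathcal I-n}{2w},\qquad w^2\,\mathbb E_t|H|^2\ge n+\mathcal Q-2\sqrt{n\mathcal I}.$$

Substituting these into (26), with $v=g$, yields

$$w^2\,\mathbb E_t[g\cdot\nabla\psi]\ge\tfrac12\mathcal Q-\sqrt{n\mathcal I}-\tfrac14\mathcal I'.$$

View $\mathsf a=a/w$ as a function of $u$. In step $k$, it satisfies $u-u_{k-1}\le\mathsf a(u)\le4h$. The grid cuts any unit interval in $[0,T]$ into at most $K$ pieces. By Cauchy–Schwarz, the integral of $\mathsf a$ over such an interval is at least $1/(2K)$. Also, $\int_0^1\mathcal I'(u+\ell)\,d\ell\le\mathcal I(u+1)$. Averaging over $\ell$ therefore gives

$$\begin{aligned}\int_0^1\langle g,a\nabla\psi\rangle\,d\ell&\ge\int_0^T\mathsf a(u)\int_0^1\Big(\mathcal Q-2\sqrt{n\mathcal I}-\tfrac12\mathcal I'\Big)(u+\ell)\,d\ell\,du\\&\ge\frac1{2K}\int_1^2\mathcal Q\,du-Ch\sqrt{nT}.\end{aligned}$$

Now $h\sqrt{n\Lambda}=\sqrt{n\Upsilon}/K$ and $h^2L^2\Lambda=\Upsilon L^2/K^2$. For a sufficiently large constant $C$ in the hypotheses, the error terms total at most $c_0n/(4K)$. By (35) and Lemma 14, some $\ell$ satisfies

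$$\mathbb E_{\xi^n}\log(\widehat\mu_\ell/\mu_\ell)\ge m_0:=c_1n/K,\tag{36}$$

with a universal $c_1\in(0,1]$. Fix this $\ell$.

### C. From Bias to Rényi Divergence

Let $\Phi(z)=e^{-(\alpha-1)z}-1+(\alpha-1)(e^z-1)$. This function is convex, with $\Phi(0)=\Phi'(0)=0$, and $\Phi''\ge\alpha(\alpha-1)/e$ on $[0,1/\alpha]$. The condition $\alpha\le K/L$ gives $m_0\le1/\alpha$. Using $\mu_\ell\ge\frac12\xi^n$, Jensen's inequality and (36), we get

$$e^{(\alpha-1)\mathcal R_\alpha(\mu_\ell\|\widehat\mu_\ell)}-1=\mathbb E_{\mu_\ell}\Phi\Big(\log\frac{\widehat\mu_\ell}{\mu_\ell}\Big)\ge\frac12\Phi(m_0)\ge\frac{\alpha(\alpha-1)m_0^2}{4e}.$$

The last expression is at most one, so $\mathcal R_\alpha(\mu_\ell\|\widehat\mu_\ell)\ge\alpha m_0^2/(8e)$.

Let $\mu$ be the product of $\lfloor d/n\rfloor$ copies of $\mu_\ell$, with standard Gaussians in the remaining coordinates. It satisfies Assumption 2. Property 1 of Lemma 14 and Hoeffding's lemma give $m^2\le d$ and $\sigma^2\le n+1\le L$.

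The sampler acts independently on the blocks, and Rényi divergence is nonnegative and additive over products. Hence

$$\mathcal R_\alpha(\mu\|\widehat\mu)\ge\lfloor d/n\rfloor\,\frac{\alpha m_0^2}{8e}\ge c\,\frac{\alpha Ld}{K^2}.\qquad∎$$

## Appendix E. Proof of Theorem 8

*Part (a).* Put $n=d+\delta$, $r_0=\sqrt{\epsilon/\beta}$, $\varsigma=1-1/\beta$ and $\Theta=18\sqrt{\beta d}/(\delta\epsilon^{3/2})$. The hypothesis on $T$ says that $(\Theta Me^{-T})^q\le\varsigma\epsilon$. In particular, $de^{-2T}\le\epsilon$. We bound $\mathcal R_\beta(N_x\|\pi)$ in two cases.

If $e^{-T}|x|\le r_0$, then $\pi\ge(1-\epsilon)\xi^d$ and (31) give $\mathcal R_\beta(N_x\|\pi)\le4\epsilon$.

If $e^{-T}|x|>r_0$, we use $\pi\ge\epsilon\pi_\delta$. The normalizing constant of $\pi_\delta$ is at most $|\mathbb S^{d-1}|/\delta$. The product of $|\mathbb S^{d-1}|$ and the maximal density of $\mathcal N(0,I/2)$ equals $2/\Gamma(d/2)\le3$. Also, $\sup_{z\ge0}(1+z)^ne^{-z^2/2}\le(1+\sqrt n)^n$. Since $1+e^{-T}|x|\le2e^{-T}|x|/r_0$, we obtain

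$$\sup\frac{dN_x}{d\pi}\le\frac3{\delta\epsilon}\Big((1+\sqrt n)(1+e^{-T}|x|)\Big)^n\le\big(\Theta e^{-T}|x|\big)^n .$$

The base of the last power is at least one, and $n\varsigma\le q$. Combining the two cases in (32) gives

$$e^{\varsigma\mathcal E^M}\le e^{4\varsigma\epsilon}+(\Theta Me^{-T})^q\le e^{5\varsigma\epsilon}.$$

The remaining claim follows from (7) and $h\le\Lambda/K$.

*Part (b).* Let $\varphi$ be the density proportional to $e^{-\sqrt{1+|x|^2}}$. It satisfies $|\nabla\log\varphi|\le1$ and $-I\preceq\nabla^2\log\varphi\preceq0$.

For a mixture of translates of $\varphi$, the score is an average of the component scores. Its log-Hessian is an average of the component log-Hessians plus the covariance of the component scores. So the score has norm at most one, and the log-Hessian lies between $-I$ and $I$. If $\mu$ is such a mixture, then so is every $p_t$. Thus Assumption 2 holds with $L=e^{2T}$.

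Formula (12) is valid on every grid, with $\gamma_k\le1$. For such a target, it gives

$$|\widehat Y_0-\widehat Y_K|\le R:=2\tau+\sqrt\tau\,|\Xi|,$$

where $\Xi$ is independent of $\widehat Y_K$. Let $B(x)$ be the unit ball centered at $x$. Then

$$\widehat\mu(B(x))\le G(x):=\mathbb P\big(|\widehat Y_K-x|\le1+R\big).$$

The function $G$ depends only on $\pi$ and $T$. It is integrable because $\mathbb E(1+R)^d<\infty$, so $\liminf_{|x|\to\infty}|x|^dG(x)=0$.

For $j\ge1$, choose $x_j$ with $|x_j|\ge1$ and $|x_j|^dG(x_j)\le4^{-j\alpha/(\alpha-1)}$. Let $\mu$ give weight $\omega_j=2^{-j}|x_j|^{-q_*}$ to $\varphi(\cdot-x_j)$, and the remaining weight to $\varphi$. Since $\sum_j\omega_j|x_j|^{q_*}=1$ and $q_*\le d$, its moment of order $q_*$ is bounded in terms of $d$ alone.

With $c_d=\int_{B(0)}\varphi$, inequality (1) gives, for every $j$,

$$e^{(\alpha-1)\mathcal R_\alpha(\mu\|\widehat\mu)}\ge\frac{(c_d\,\omega_j)^\alpha}{G(x_j)^{\alpha-1}}\ge(c_d2^j)^\alpha .$$

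Letting $j\to\infty$ proves the claim. ∎
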